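\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{\bf A unified Wishart approximation for tests of cross-sectional independence in large Gaussian panels with weakly exogenous regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Tests for cross-sectional independence are designed for the errors of a panel model but are computed from residuals. Under weak exogeneity this substitution has been studied one statistic at a time. We treat all statistics at once, in heterogeneous panels with serially independent Gaussian errors. The regressors may respond in any way to the past of any unit, subject to an observable condition on their size and collinearity. We construct residuals that give up $m$ of the $T$ periods and carry added noise of variance $\tau^2$. We then bound the total variation distance between their cross-product matrix and a Wishart matrix with $T-m$ degrees of freedom and scale $\Sigma+\tau^2I_n$, where $\Sigma$ is the error covariance matrix. For uniformly regular stationary Gaussian regressors, including lagged dependent variables, $m$ is polylogarithmic in $nT$ and $\tau\to0$. If $\log n=T^{o(1)}$, the distance then vanishes under the null, under contiguous mixtures of alternatives, and uniformly over correlation matrices that lie, with their inverses, within Frobenius distance $T^{1/10}$ of the identity. In these ranges every test inherits the size and power that it has for the Wishart matrix.
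\end{abstract}

\noindent{\it Keywords:} Cross-sectional dependence, Dynamic panels, Weak exogeneity, Recursive residuals, Wishart distribution, Comparison of experiments

\section{Introduction}

Much of the inference carried out in large panels assumes that the errors of different units are independent. If the errors were observed and Gaussian, their cross-product matrix would be Wishart, and a rich theory would be available for testing this assumption. It covers sums of squared correlations \citep{schott}, linear spectral statistics \citep{gao}, the largest correlation \citep{caijiang} and the largest eigenvalue \citep{bao}. It also describes the power that can be achieved \citep{omh,caima,leung,hpt}. In practice the errors are replaced by residuals from $n$ separate regressions. Each regression has a small effect, but there are about $n^2/2$ correlations and the effects accumulate.

The literature has dealt with this difficulty test by test. \cite{bp} introduced the Lagrange multiplier ($LM$) test for fixed $n$. \cite{puy} corrected its moments for normal errors and strictly exogenous regressors. \cite{bfk} treated the fixed effects model, and \cite{hoy} gave a heteroskedasticity robust version for $n^2/T\to0$. \cite{fjlx} combined the sum with the maximum. More recently, \cite{hkk} allowed serial correlation in directly observed Gaussian series, and \cite{tdk} studied spiked eigenvalues of residuals under a common slope. With strictly exogenous regressors, the size of any scale invariant test can be controlled by simulation \citep{dk}. Under weak exogeneity this would require a model for the feedback. For fixed $T$, informative moment conditions that are robust to feedback need not even exist when slopes are heterogeneous \citep{bdg}.

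Our starting point is \cite{hly}, who sought one procedure for static, dynamic and fixed effects panels with weakly exogenous regressors. Their approach is to argue that the traces of the second and fourth powers of the correlation matrix are asymptotically unaffected by estimation. They left open the theory of power, and the choice of the best statistic. These questions are instances of a more basic one: \emph{can the whole Wishart theory, for power as well as size, be used in a heterogeneous panel with feedback?} For least squares residuals it cannot (Section~\ref{sec:existing}). We show that it can for suitably constructed residuals.

There are two main results. The first is a finite sample bound on the total variation distance between the cross-product matrix of the new residuals and a Wishart matrix, \emph{under alternatives} as well as under the null (Theorems~\ref{th:main} and~\ref{th:mix}). Being a total variation bound, it applies to every test simultaneously. The costs are a loss of $m$ periods and an inflation of each error variance by $\tau^2$. In stationary Gaussian dynamic panels with $\log n=T^{o(1)}$, we can take $m=T^{o(1)}$ and $\tau\to0$. The approximation then covers all contiguous mixtures, and all correlation matrices that lie, with their inverses, within Frobenius distance $T^{1/10}$ of the identity (Theorem~\ref{th:dyn}). We know of no earlier result of this kind under alternatives, even for strictly exogenous regressors that differ across units.

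The second result is a dimension-free inequality under the null (Theorem~\ref{th:stat}). Take any square integrable function of the sample correlation matrix, and let $\tau$ be small. Replacing the errors by the new residuals changes this function by at most a multiple of the change caused by redrawing a single period. In stationary Gaussian designs the multiple is of order $\log(nT)\log T$.

The construction draws on earlier ideas. Independent residuals for fixed regressors are due to \cite{theil} and \cite{bde}, and estimation from future observations underlies the forward deviations of \cite{ab}. \cite{ls} obtained uniform normal limits in autoregressions by fixing the total information in advance. \cite{dmst} observed that a stochastic gradient recursion run backwards in time has predictable weights; see also \cite{khamaru}. Our Step~1 is their recursion with a doubled gain. Our main work lies in comparing arbitrary functions of residuals and errors. The comparison uses a Lindeberg-type replacement of one period at a time, together with a sign symmetry that feedback cannot destroy.

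Normality is used throughout the proofs, whereas \cite{hly} assume only finite moments. Unit roots are not covered.

Section~\ref{sec:existing} describes the model and the effect of least squares estimation. Section~\ref{sec:new} presents the residuals and the general theorems. Section~\ref{sec:dyn} specializes them to dynamic and fixed effects panels, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The total variation distance between laws is $\TV$. The Wishart law $\cW_N(\Sigma)$ is that of $X'X$, where $X$ has $N$ independent $N(0,\Sigma)$ rows; $n>N$ is allowed. Except in Theorem~\ref{th:dyn} and its proof, $C$ denotes an absolute constant that may change from line to line.

\section{Existing tests and the effect of estimation}\label{sec:existing}

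We study the model
\begin{equation}\label{model}
y_{it}=x_{it}'\beta_i+v_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
where the $\beta_i\in\mathbb R^k$ are unrestricted. The vector $v_t=(v_{1t},\dots,v_{nt})'$ has covariance matrix $\Sigma$, with diagonal entries $\sigma_i^2$, and correlation matrix $\Gamma$. The null hypothesis is $H_0:\Gamma=I_n$. Let $\hat R$ be the correlation matrix of the least squares residuals. The statistics in \cite{hly} are
\[
RLM=\frac{\tr(\hat R^2)-n-n^2/(T-1)+n/T}{2n/T}
\]
and a standardized version $RLM_{PE}$ of $\tr(\hat R^4)$.

Estimation is not negligible for such statistics, even when $n/T\to c\in(0,\infty)$. Suppose that the errors are Gaussian and that all units share $k$ nonrandom regressors. Then $\hat R$ is the correlation matrix of a $\cW_{T-k}(\Sigma)$ matrix, so under $H_0$ we have $E\tr(\hat R^2)=n+n(n-1)/(T-k)$. The central limit theorem of \cite{schott} gives
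\[
RLM\stackrel{d}{\longrightarrow}N\big((k-1)c/2,\;1\big).
\]
Thus Theorem~1 in the 2023 version of \cite{hly} needs a further condition on the design. When the regressors differ across units, the residual cross-product matrix is in general not Wishart. When they also respond to past errors, one can no longer condition on them. This leads us to change the residuals, instead of correcting each statistic.

\section{The new residuals and their Wishart approximation}\label{sec:new}

\begin{assumption}\label{as:err}
There is a filtration $(\cF_t)$ such that every $x_{it}$ is $\cF_{t-1}$-measurable, and $v_t$ is $\cF_t$-measurable, independent of $\cF_{t-1}$ and distributed as $N(0,\Sigma)$. The matrix $\Sigma$ is positive definite and $\sigma_i\le1$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:tune}
The tuning constants are positive integers $L\ge k$, $w$, $J$ and a number $\tau\in(0,1]$. With
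\[
q=\lceil5L\log T\rceil,\qquad m=16(2q+1)LwJ,\qquad N=T-m,
\]
we have $m\le T/2$.
\end{assumption}

Assumption~\ref{as:err} is weak exogeneity for the panel as a whole: $v_t$ is independent of the current and past regressors of all units. This is stronger than a condition imposed unit by unit. It leaves the response of the regressors to the past of the panel unrestricted. The $\sigma_i$ are unknown, and any known upper bound on them can be made equal to one by a change of units.

Let $\cD$ be the observable event that, for every $i$,
\begin{equation}\label{design}
\|x_{it}\|^2\le L\quad(1\le t\le T),\qquad
\frac1w\sum_{s=t+1}^{t+w}x_{is}x_{is}'\succeq I_k\quad(0\le t\le T-w).
\end{equation}
Our bounds contain the term
\[
\epsilon=P(\cD^c)+\epsilon_0,\qquad \epsilon_0=T\sqrt n\,e^{-J}/\tau .
\]

\subsection{The construction}

On $\cD$, apply the following steps to each unit. We drop the index $i$ and put $\lambda_0=2Lw$.

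\medskip\noindent\emph{Step 1.} Split the last $m$ periods into $2q+1$ consecutive segments of equal length, labelled $l=0,\dots,2q$. On each segment, start from the full sample least squares estimate $b=\hat\beta$. Moving from the last period of the segment to the first, update
\[
b\leftarrow b+g_tx_t(y_t-x_t'b),\qquad g_t=\frac{2}{\lambda_0+\|x_t\|^2}.
\]
Call the result $b^{(l)}$, and set $z_j=\sqrt{\lambda_0/2}\,(b^{(2j)}-b^{(2j-1)})$ for $j=1,\dots,q$.

\medskip\noindent\emph{Step 2.} Moving backwards from period $N$, cut $\{1,\dots,N\}$ into consecutive blocks $I_1,I_2,\dots$. Block $I_j$ has $w\lfloor\lambda_{j-1}/\lambda_0\rfloor$ periods, or all the remaining periods if there are fewer. Set
\[
\lambda_j=\lambda_{j-1}+w\lfloor|I_j|/w\rfloor,\qquad H^{(j)}=\lambda_jI-\sum_{t\in I_j}x_tx_t'.
\]
A full block has $\lambda_j\ge\{1+1/(4L)\}\lambda_{j-1}\ge e^{1/(5L)}\lambda_{j-1}$, so there are at most $q$ blocks. Since $L|I_j|\le\lambda_{j-1}/2$, condition \eqref{design} gives
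\begin{equation}\label{Hbounds}
\tfrac12\lambda_{j-1}I\preceq H^{(j)}\preceq\lambda_{j-1}I.
\end{equation}

\medskip\noindent\emph{Step 3.} Start from $b=b^{(0)}$ and process the blocks in the order $j=1,2,\dots$. On entering block $j$, set $H=H^{(j)}$ and $b\leftarrow b+(H^{-1}-\lambda_{j-1}^{-1}I)^{1/2}z_j$. Then, for $t\in I_j$ in decreasing order, compute in turn
\begin{equation}\label{rls}
\tilde v_t=\frac{y_t-x_t'b}{\sqrt{1+x_t'H^{-1}x_t}},\qquad H\leftarrow H+x_tx_t',\qquad b\leftarrow b+H^{-1}x_t(y_t-x_t'b).
\end{equation}

Outside $\cD$ put $\tilde v_{it}=0$. Finally, draw independent standard normal variables $\eta_{it}$ and let $Z$ be the $N\times n$ matrix with entries $\tilde v_{it}+\tau\eta_{it}$. Set $\tilde S=Z'Z$, and let $\tilde R$ be the associated correlation matrix.

Step~3 is recursive least squares in reverse time, with the initial precision chosen so that the final precision is the nonrandom matrix $\lambda_jI$. As a result, the matrix $H$ used to form $\tilde v_t$ is
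\begin{equation}\label{Hpred}
\lambda_jI-\sum_{s\in I_j,\,s\le t}x_sx_s'.
\end{equation}
It involves no future regressor, although $b$ is computed from future data.

\subsection{Size and power of arbitrary tests}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:err} and~\ref{as:tune} hold, and let $M\ge1$ satisfy
\begin{equation}\label{ball}
\|\Gamma-I_n\|_F\le M,\qquad\|\Gamma^{-1}-I_n\|_F\le M.
\end{equation}
Then
\[
\TV\big(\tilde S,\ \cW_N(\Sigma+\tau^2I_n)\big)\le\epsilon+C\,\frac{q\,m^2M^{9/2}(\log T)^4}{\tau^3\sqrt T}.
\]
Under $H_0$ the distance is at most $\epsilon$.
\end{theorem}

Hence any test applied to $\tilde S$ rejects with the same probability as for the Wishart matrix, up to the stated error. Under $H_0$ the matrix $\Sigma+\tau^2I_n$ is diagonal, so a test based on $\tilde R$ can use the exact critical value for $N$ independent observations with known mean. Under the alternative, the noise multiplies each correlation by a factor that tends to one if $\tau/\min_i\sigma_i\to0$.

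\begin{remark}\label{rem:size}
If a test based on $\tilde R$ uses an exact level $\alpha$ critical value and never rejects outside $\cD$, its size is at most $\alpha+\epsilon_0$, whatever $P(\cD^c)$ may be. This follows from \eqref{couple} and Lemma~\ref{lem:null}.
\end{remark}

When $n$ is much larger than $T$, alternatives that are hard to detect can have a large Frobenius norm. They are usually described by a prior, and the next result covers them. Let $P_0$ be a null model satisfying Assumption~\ref{as:err}, with covariance matrix $\Sigma_0$. Let $\Pi$ be a distribution on positive definite matrices with the same diagonal as $\Sigma_0$. Define $P_\Pi$ by
\[
\frac{dP_\Pi}{dP_0}=\Lambda=\int\prod_{t=1}^T\frac{dN(0,\Sigma)}{dN(0,\Sigma_0)}(v_t)\;\Pi(d\Sigma).
\]
This changes the law of the errors and leaves the response of the regressors to the past unchanged.

\begin{theorem}\label{th:mix}
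Under Assumptions~\ref{as:err} and~\ref{as:tune}, for every $K>0$, the law of $\tilde S$ under $P_\Pi$ satisfies
\[
\TV\Big(\tilde S,\ \int\cW_N(\Sigma+\tau^2I_n)\,\Pi(d\Sigma)\Big)\le P_\Pi(\cD^c)+\epsilon_0+P_\Pi(\Lambda>K)+\frac{12\,qK}{\tau\sqrt N}.
\]
\end{theorem}

\begin{remark}\label{rem:opt}
There is a converse. Suppose that the coefficients, the initial conditions and the response of the regressors do not depend on $\Sigma$. The data are then a randomized function of $v_1,\dots,v_T$. By sufficiency, every test in the panel has the power function of some test based on $\cW_T(\Sigma)$. Where the bounds above are small, the panel is therefore no more informative than $\cW_T(\Sigma)$, and essentially no less informative than $\cW_N(\Sigma+\tau^2I_n)$. In this sense the search for the best test reduces to the same search for a Wishart matrix.
\end{remark}

\subsection{Relationship between feasible and oracle statistics}

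The preceding results compare distributions. We now compare the statistics themselves. Let $R$ be the correlation matrix associated with $\sum_{t\le N}v_tv_t'$. Let $R^\circ$ be the same matrix after $v_1$ has been replaced by an independent copy. For a function $F$ that is square integrable under $H_0$, define
\[
\iota(F)^2=\tfrac12E\{F(R)-F(R^\circ)\}^2 .
\]
This quantity does not involve the regressors.

\begin{theorem}\label{th:stat}
Let Assumptions~\ref{as:err} and~\ref{as:tune} and $H_0$ hold, and let $\tau\le N^{-1/2}\min_i\sigma_i$. For every square integrable $F$ and every $\delta>0$,
\[
P\big(|F(\tilde R)-F(R)|>\delta\big)\le\epsilon+\Big(\frac{16\,q\,\iota(F)}{\delta}\Big)^2 .
\]
\end{theorem}

\begin{remark}
The dependence on $\iota(F)$ cannot be avoided. Take a model with intercepts only, and a statistic that is unaffected by the intercepts. Such a statistic is a function of the demeaned errors. After a rotation of the first $N$ periods, the demeaned errors reveal $N-1$ of the rotated error vectors. They reveal the last one only through a Gaussian vector that has correlation $\sqrt{m/T}$ with it. By the Hermite expansion in that vector, the mean squared distance of the statistic from $F(R)$ is at least $(N/T)\,\iota(F)^2$.
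\end{remark}

\section{Dynamic and fixed effects panel data models}\label{sec:dyn}

\begin{assumption}\label{as:dyn}
The dimension $k$ is fixed and $x_{it}=(1,\check x_{it}')'$, where each $(\check x_{it})_t$ is a stationary Gaussian process. Uniformly in $i$, $n$ and $T$, its mean and its spectral density matrix are bounded, and the smallest eigenvalue of its variance is bounded away from zero.
\end{assumption}

The vector $\check x_{it}$ may contain lags of $y_{it}$, lagged outcomes of other units, observed common factors, and covariates that respond to past outcomes. The fixed effects model is the case in which only the first coordinate of $\beta_i$ varies with $i$.

\begin{theorem}\label{th:dyn}
Let Assumptions~\ref{as:err} and~\ref{as:dyn} hold. There are positive constants $C_0$, $C_1$, $c_1$, depending only on $k$ and the bounds in Assumption~\ref{as:dyn}, with the following property. Multiply the regressors by $C_0$, take $L=w=J=\lceil C_1\log(nT)\rceil$ and $\tau=T^{-1/100}$, and suppose that $\log(nT)\le c_1(T/\log T)^{1/4}$. Then $m=O(\log^4(nT)\log T)$, and as $T\to\infty$:
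\begin{enumerate}
\item[(i)] under $H_0$, the distance in Theorem~\ref{th:main} is at most $1/(nT)$;
\item[(ii)] if $\log n=T^{o(1)}$, that distance is at most $T^{-1/50+o(1)}$, uniformly over all such models that satisfy \eqref{ball} with $M=T^{1/10}$;
\item[(iii)] if $P_0$ is such a null model and $P_\Pi$ is contiguous to $P_0$, the distance in Theorem~\ref{th:mix} tends to zero.
\end{enumerate}
\end{theorem}

When $\|\Gamma^{-1}\|$ is bounded, part (ii) covers all alternatives with $\sum_{i\ne j}\Gamma_{ij}^2=o(T^{1/5})$. These include dense and sparse patterns, and factors on both sides of the eigenvalue threshold when $n/T\to c$. For comparison, in that regime the $LM$ test for observed errors has nontrivial power when the sum is of order one \citep{leung}. Throughout this range, $\tr(\tilde R^2)$, $\tr(\tilde R^4)$, the largest correlation, the largest eigenvalue and any other functions of $\tilde S$ have the same joint limit laws as for the Wishart matrix.

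\section{Conclusion}\label{sec:concl}

In stationary Gaussian panels, heterogeneous coefficients and feedback between units can be removed by one transformation of the data. Within the ranges of Theorem~\ref{th:dyn}, every test of cross-sectional independence then behaves as it does for an independent sample with polylogarithmically fewer periods and slightly inflated variances.

The results are theoretical. The tuning constants were chosen to keep the proofs short and require long panels, and we report no simulations. We do not claim that the exponent $1/10$ is optimal. The largest possible radius, and extensions to non-normal errors and unit roots, remain open.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

From now on $v_{it}$ denotes the error divided by $\sigma_i$, so that $v_t\sim N(0,\Gamma)$. Let $V$ be the matrix with rows $v_1',\dots,v_N'$. Extend the filtration by $(2q+1)k$ artificial periods $T<s\le T^*$, in which $v_s\sim N(0,I_n)$ is independent of $\cF_{s-1}$. Note that $T^*-N\le2m$. The $\eta_{it}$ are independent of $\cF_{T^*}$. A quantity indexed by $s$ is \emph{predictable} if it is $\cF_{s-1}$-measurable.

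A function $F$ on $\mathbb R^{N\times n}$ is \emph{invariant} if $F(OW)=F(W)$ for every orthogonal $O$. Its gradient in row $t$ is $\nabla_tF$. We define $\iota(F)$ as before, by redrawing one row of a standard Gaussian matrix. We write $\|X\|_p$ for the $L^p$ norm of the Euclidean or Frobenius norm of $X$. The Ornstein--Uhlenbeck semigroup is $\sP_\nu f(x)=Ef(e^{-\nu}x+\sqrt{1-e^{-2\nu}}\,\zeta)$, with $\zeta$ standard Gaussian.

We use the following known inequalities, for $p\ge2$.
\begin{enumerate}
\item[(F1)] A centered Gaussian vector satisfies $\|X\|_p\le\sqrt p\,\|X\|_2$. For symmetric $A$, $\|\zeta'A\zeta-\tr A\|_p\le2p\|A\|_F$ \citep[Chapter~5]{janson}.
\item[(F2)] Random vectors with $E(Y\mid X)=0$ satisfy $\|X+Y\|_p^2\le\|X\|_p^2+p\|Y\|_p^2$ \citep{rx}.
\item[(F3)] Under the standard Gaussian law, $\|f-Ef\|_p\le2\sqrt p\,\|\nabla f\|_p$ \citep{pisier}. Also $\|\nabla\sP_\nu f\|^2\le(2\nu)^{-1}\sP_\nu(f^2)$ pointwise, by integration by parts and Cauchy--Schwarz.
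\item[(F4)] A symmetric Markov semigroup $e^{-zA}$ extends analytically to contractions of $L^p$ for $|\arg z|<\pi/p$ \citep[Chapter~III]{stein}. By Cauchy's estimate, $\|Ae^{-\nu A}f\|_p\le p(2\nu)^{-1}\|f\|_p$.
\end{enumerate}

\subsection*{Ideal residuals}

\begin{lemma}\label{lem:ideal}
There are variables $u_{it}$, $t\le N$, and vectors $\xi_{it}\in\mathbb R^{k(q+1)}$, $t\le N+1$, with the following properties.
\begin{enumerate}
\item[(a)] $\xi_{i,N+1}=\sum_{s=N+1}^{T^*}c_{is}v_{is}$, where $c_{is}$ is predictable and $\sum_sc_{is}c_{is}'=I$.
\item[(b)] For $t\le N$,
\[
\begin{pmatrix}\xi_{it}\\u_{it}\end{pmatrix}=O_{it}\begin{pmatrix}\xi_{i,t+1}\\v_{it}\end{pmatrix},\qquad
O_{it}=\begin{pmatrix}G_{it}&\kappa_{it}\\\gamma_{it}'&\cos\theta_{it}\end{pmatrix},
\]
where $O_{it}$ is orthogonal and predictable, and $\theta_{it}\in[0,\pi/2)$. Moreover $\theta_{it}^2\le h_t$, for nonrandom $h_t>0$ with $\sum_{t\le N}h_t\le q$.
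\item[(c)] $E\big[1_\cD\sum_{i,t}(\tilde v_{it}-\sigma_iu_{it})^2\big]\le4nT^2e^{-2J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a unit. We rerun the construction from an infeasible start. On each segment of Step~1, replace $\hat\beta$ by $\beta$ plus $\sigma\lambda_0^{-1/2}$ times a vector of $k$ artificial errors, using different artificial periods for different segments.

(a) In terms of $d=\sqrt{\lambda_0}(b-\beta)/\sigma$, the update in Step~1 is
\[
d\leftarrow(I-g_tx_tx_t')d+\sqrt{\lambda_0}\,g_tx_tv_t.
\]
For every $x_t$, the choice of $g_t$ gives
\begin{equation}\label{cayley}
(I-g_tx_tx_t')^2+\lambda_0g_t^2x_tx_t'=I.
\end{equation}
Thus each update is a linear map with orthonormal rows, and so is their composition. The coefficient of $v_s$ in the final value involves only regressors dated $s$ or earlier. Hence $\xi_{N+1}=\sigma^{-1}(\sqrt{\lambda_0}(b^{(0)}-\beta),z_1,\dots,z_q)$ has the stated form.

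(b) Work first on $\cD$. In Step~3 take as state $\xi=\sigma^{-1}(H^{1/2}(b-\beta),z_1,\dots,z_q)$, and let $\sigma u_t$ be the residual. Put $A=H^{(j)}/\lambda_{j-1}\preceq I$. On entry to block $j$, the first component $d$ of the state becomes $A^{1/2}d+(I-A)^{1/2}z_j/\sigma$. Since $z_j$ is never used again, we may replace its component by $-(I-A)^{1/2}d+A^{1/2}z_j/\sigma$. This makes the entry step orthogonal. We include it in $O_t$ for $t=\max I_j$.

Next, let $(H,b)$ and $(\bar H,\bar b)$ be the values before and after \eqref{rls}. Expanding the square and using $1-x_t'\bar H^{-1}x_t=(1+x_t'H^{-1}x_t)^{-1}$ gives
\[
(\bar b-\beta)'\bar H(\bar b-\beta)+\sigma^2u_t^2=(b-\beta)'H(b-\beta)+\sigma^2v_t^2 .
\]
So this step is orthogonal too. By \eqref{Hbounds}, for $t\in I_j$,
\[
\theta_t^2\le\tan^2\theta_t=x_t'H^{-1}x_t\le h_t:=2L/\lambda_{j-1}.
\]
The $h_t$ sum to at most one over each block.

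By \eqref{Hpred}, the formula for $O_t$ involves only $x_1,\dots,x_t$. The formula and the bound on $\theta_t$ require only those inequalities in \eqref{design} that concern $x_1,\dots,x_t$. We use the formula whenever those inequalities hold, and put $O_t=I$ otherwise. This defines a predictable $O_t$, and hence $\xi_t$ and $u_t$, on the whole probability space.

(c) On $\cD$, consider the difference between the two runs of Step~1 over a window of $w$ periods. Let $d$ be its value on entering the window. Let $\varepsilon_t$ be its inner product with $x_t$ just before period $t$ is processed. By \eqref{cayley}, its squared norm falls at period $t$ by $\lambda_0g_t^2\varepsilon_t^2\ge\varepsilon_t^2/\lambda_0$. Since $g_s|x_t'x_s|\le1/w$, we have $|x_t'd|\le|\varepsilon_t|+w^{-1}\sum_s|\varepsilon_s|$. Therefore
\[
w\|d\|^2\le\sum_t(x_t'd)^2\le4\sum_t\varepsilon_t^2 .
\]
A window thus multiplies the squared norm by at most $1-1/(8L)$, and a segment by at most $e^{-2J}$.

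On $\cD$ we have $\sum_{t\le T}x_tx_t'\succeq\lambda_0I$, so $\lambda_0\|\hat\beta-\beta\|^2\le\sum_{t\le T}v_t^2$. Hence $\lambda_0$ times the squared initial difference has expectation at most $2(T+k)\le4T$ on $\cD$, for each of the $2q+1\le T$ segments. The maps from the normalized segment outputs to the residuals are contractions, by (a) and (b). Summing over segments and units proves (c).
\end{proof}

Write $u_t=(u_{it})_i$ and $\xi_t=(\xi_{it})_i$. Let $U$ have rows $u_1',\dots,u_N'$, and let $Z^*$ have entries $\sigma_iu_{it}+\tau\eta_{it}$. The total variation distance between $N(a,\tau^2I)$ and $N(a^*,\tau^2I)$ is at most $\|a-a^*\|/(2\tau)$. Conditioning on $\cF_{T^*}$ and using (c), we get
\begin{equation}\label{couple}
\big|E1_\cD\Psi(V,Z)-E1_\cD\Psi(V,Z^*)\big|\le\epsilon_0\qquad\text{whenever }0\le\Psi\le1 .
\end{equation}
In particular $\TV((V,Z),(V,Z^*))\le\epsilon$, for every $\Gamma$.

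\begin{lemma}\label{lem:null}
Let $\Gamma=I_n$ and $t\le N$. The entries of $(\xi_t,u_t,\dots,u_N)$ are independent standard normal variables, independent of $\cF_{t-1}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ideal}, the vector $X_i=(\xi_{it},u_{it},\dots,u_{iN})$ equals $\sum_{s\ge t}a_{is}v_{is}$ with $\sum_sa_{is}a_{is}'=I$. The coefficient $a_{is}$ involves only maps dated $s$ or earlier, so it is predictable. For fixed vectors $\mu_i$, successive conditioning gives
\[
E\Big[\exp\sum_{s\ge t}\sum_i\big\{\mu_i'a_{is}v_{is}-\tfrac12(\mu_i'a_{is})^2\big\}\,\Big|\,\cF_{t-1}\Big]=1 .
\]
The exponent equals $\sum_i(\mu_i'X_i-\|\mu_i\|^2/2)$, which identifies the conditional law.
\end{proof}

Under $H_0$, Lemma~\ref{lem:null} shows that $Z^{*\prime}Z^*\sim\cW_N(\Sigma+\tau^2I_n)$. With \eqref{couple}, this proves the last sentence of Theorem~\ref{th:main} and Remark~\ref{rem:size}.

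\subsection*{Replacing one period at a time}

Let $W^{(t)}$ have rows $v_1',\dots,v_{t-1}',u_t',\dots,u_N'$, so that $W^{(1)}=U$ and $W^{(N+1)}=V$. Put $\Theta_t=\diag(\theta_{1t},\dots,\theta_{nt})$ and $\zeta_{it}=\kappa_{it}'\xi_{it}/\|\kappa_{it}\|$. If $\kappa_{it}=0$, let $\zeta_{it}$ be the first coordinate of $\xi_{it}$. Inverting $O_{it}$ gives
\[
v_t=\cos(\Theta_t)u_t+\sin(\Theta_t)\zeta_t .
\]
For a smooth invariant $F$, write
\begin{equation}\label{tele}
F(V)-F(U)=\sum_{t=1}^N(Y_t+\cR_t),\qquad Y_t=\zeta_t'\Theta_t\nabla_tF(W^{(t)}),
\end{equation}
where $\cR_t=F(W^{(t+1)})-F(W^{(t)})-Y_t$.

We study these terms under reference measures. Let $B=I_n-\Gamma^{-1}$, and let $\ell(v)=(\det\Gamma)^{-1/2}\exp(v'Bv/2)$ be the density of $N(0,\Gamma)$ relative to $N(0,I_n)$. Define
\[
\frac{dP_0}{dP}=\prod_{s\le T}\ell(v_s)^{-1},\qquad
\frac{dQ_t}{dP_0}=\prod_{1\le s<t}\ell(v_s)\prod_{t<s\le N}\ell(u_s),\quad 0\le t\le N.
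\]
Under $P_0$, each $v_s$ is standard Gaussian given $\cF_{s-1}$, so Lemma~\ref{lem:null} applies. It follows that each $Q_t$ is a probability measure, and that for $t\ge1$ the following holds.
\begin{quote}
(Q) Under $Q_t$, the rows of $W^{(t)}$ other than row $t$ are independent $N(0,\Gamma)$. Given $\cF_{t-1}$ and $u_{t+1},\dots,u_N$, the vectors $u_t$ and $\zeta_t$ are independent $N(0,I_n)$.
\end{quote}
Under $H_0$ all these measures equal $P$.

\begin{lemma}\label{lem:sign}
Under $Q_0$, for each $t$, the vectors $(Y_1,\dots,Y_{t-1},Y_t)$ and $(Y_1,\dots,Y_{t-1},-Y_t)$ have the same law.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the $\sigma$-field generated by $\cF_{t-1}$, $\xi_t$ and $u_{t+1},\dots,u_N$. By Lemma~\ref{lem:ideal}(b), $u_s$ for $s<t$ and $(\zeta_s,\Theta_s)$ for $s\le t$ are $\mathcal K$-measurable. So $dQ_0/dP_0$ is $\ell(u_t)$ times a $\mathcal K$-measurable factor. By Lemma~\ref{lem:null}, under $Q_0$ the vector $u_t$ is $N(0,\Gamma)$ and independent of $\mathcal K$.

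Now replace $u_t$ by $-u_t$, holding the $\mathcal K$-measurable variables fixed. For $s\le t$, this changes $W^{(s)}$ only through the sign of row $t$. By invariance, $\nabla_sF$ is even in row $t$ for $s<t$, and $\nabla_tF$ is odd in row $t$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\omega$ and $\zeta$ be independent $N(0,I_n)$, and let $\Theta=\diag(\theta_i)$ with $\theta_i^2\le h$. Put
\[
Y=\zeta'\Theta\nabla f(\omega),\qquad\cR=f(\cos(\Theta)\omega+\sin(\Theta)\zeta)-f(\omega)-Y,
\]
and let $\sN=\sum_i(\omega_i\partial_i-\partial_i^2)$.
\begin{enumerate}
\item[(a)] If $f$ is a polynomial, then $\|Y\|_2\le\sqrt h\,\|\nabla f\|_2$ and $\|\cR\|_2\le h\|\sN f\|_2$.
\item[(b)] Let $f=\sP_\nu\psi$, with $\psi$ bounded, smooth and Lipschitz, and $0<\nu\le1$. For $p\ge2$, we have $\|Y\|_p\le\sqrt{ph}\,\|\nabla\psi\|_p$ and $\|\cR\|_p\le2p^{3/2}h\nu^{-1}\|\nabla\psi\|_p$.
\end{enumerate}
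\end{lemma}

\begin{proof}
The bounds on $Y$ follow by conditioning on $\omega$, using $\nabla\sP_\nu\psi=e^{-\nu}\sP_\nu\nabla\psi$ in (b).

For $s\in[0,1]$, rotate each pair $(\omega_i,\zeta_i)$ through the angle $s\theta_i$. This preserves the joint law. Taylor's formula in $s$ with integral remainder therefore gives $\|\cR\|_p\le\frac12\|D-\sN_\Theta f\|_p$, where
\[
D=\zeta'\Theta\nabla^2f(\omega)\Theta\zeta-\tr(\Theta\nabla^2f(\omega)\Theta),\qquad
\sN_\Theta=\sum_i\theta_i^2(\omega_i\partial_i-\partial_i^2).
\]

(a) The two terms are orthogonal, since $E(D\mid\omega)=0$. The Hermite expansion gives $\|D\|_2^2\le2h^2\|\nabla^2f\|_2^2\le2h^2\|\sN f\|_2^2$ and $\|\sN_\Theta f\|_2\le h\|\sN f\|_2$.

(b) By (F1), and (F3) applied to each $\partial_i\psi$, we have $\|D\|_p\le2ph(2\nu)^{-1/2}\|\nabla\psi\|_p$. Let $A=\sN_\Theta/h$. Then $\sP_\nu=e^{-\nu A}e^{-\nu(\sN-A)}$ is a product of commuting symmetric Markov operators. By (F4) and (F3),
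\[
\|\sN_\Theta f\|_p\le hp(2\nu)^{-1}\|\psi-E\psi\|_p\le hp^{3/2}\nu^{-1}\|\nabla\psi\|_p .\qedhere
\]
\end{proof}

Let $\sN_t$ denote the operator $\sN$ acting on row $t$. The next lemma says that the Hermite degree of an invariant function cannot concentrate on a few rows.

\begin{lemma}\label{lem:chaos}
Let $F$ be invariant and square integrable under the standard Gaussian law, with Hermite components $F_d$ of degree $d$. Then
\[
\|\sN_tF_d\|_2^2\le\Big(\frac{2d}N+\frac{3d^2}{N^2}\Big)\|F_d\|_2^2,\qquad
\sum_d\min\Big(1,\frac dN\Big)\|F_d\|_2^2\le5\,\iota(F)^2 .
\]
\end{lemma}

\begin{proof}
Each $F_d$ is invariant. Fix $d\ge1$ with $F_d\ne0$ and put $f=F_d/\|F_d\|_2$. Let
\[
x=\langle f,\sN_1f\rangle=d/N,\qquad a=\|\sN_1f\|_2^2,\qquad b=\langle\sN_1f,\sN_2f\rangle,
\]
with inner products in $L^2$. The rows are exchangeable, so $b\le a$ and $Na+N(N-1)b=d^2$. Hence $b\le x^2$.

Let $\partial_{ti}$ be the derivative in the entry $W_{ti}$, with adjoint $\partial_{ti}^*=W_{ti}-\partial_{ti}$. Put $\mathsf E_{st}=\sum_i\partial_{si}^*\partial_{ti}$, so that $\mathsf E_{tt}=\sN_t$. The operator $\mathsf E_{12}-\mathsf E_{21}$ generates rotations of the first two rows, so $\mathsf E_{12}f=\mathsf E_{21}f$. The rotation through $\pi/4$ fixes $f$ and conjugates $\sN_1-\sN_2$ to $\pm(\mathsf E_{12}+\mathsf E_{21})$. Using $\partial_{1i}\partial_{1j}^*=\partial_{1j}^*\partial_{1i}+1_{\{i=j\}}$ and then Cauchy--Schwarz,
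\begin{align*}
2a-2b&=\|(\sN_1-\sN_2)f\|_2^2=4\|\mathsf E_{12}f\|_2^2\\
&=4\sum_i\|\partial_{2i}f\|_2^2+4\sum_{i,j}\langle\partial_{1j}\partial_{2i}f,\partial_{1i}\partial_{2j}f\rangle\le4x+4b .
\end{align*}
Thus $a\le2x+3x^2$, which is the first claim.

Let $\mathsf Q$ be the orthogonal projection onto the complement of the kernel of $\sN_1$. Then $\iota(F)^2=\|\mathsf QF\|_2^2=\sum_d\|\mathsf QF_d\|_2^2$. Since $x=\langle\mathsf Qf,\sN_1f\rangle$, we have $\|\mathsf Qf\|_2^2\ge x^2/a\ge\min(1,x)/5$. This gives the second claim.
\end{proof}

\begin{lemma}\label{lem:L2}
Under $H_0$, every square integrable invariant $F$ satisfies $\|F(U)-F(V)\|_2\le12\,q\,\iota(F)$.
\end{lemma}

\begin{proof}
Write $\iota=\iota(F)$ and $\bar F=\sum_{d\le N}F_d$. Lemma~\ref{lem:chaos} gives
\[
\|F-\bar F\|_2^2\le5\iota^2,\qquad\|\nabla_t\bar F\|_2^2\le5\iota^2,\qquad\|\sN_t\bar F\|_2^2\le25\iota^2.
\]
Both $U$ and $V$ are standard Gaussian, so replacing $F$ by $\bar F$ costs at most $2\sqrt5\,\iota$. Apply \eqref{tele} to $\bar F$. By (Q) and Lemma~\ref{lem:step}(a), used conditionally, $\|Y_t\|_2^2\le5h_t\iota^2$ and $\|\cR_t\|_2\le5h_t\iota$. The $Y_t$ are orthogonal by Lemma~\ref{lem:sign}. The total is at most $(2\sqrt5+\sqrt{5q}+5q)\iota\le12q\iota$.
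\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:stat}.}
View $F$ as an invariant function of an $N\times n$ matrix. It is unchanged when a column is multiplied by a positive number. Column $i$ of $Z^*$ is proportional to $(\rho_iu_{it}+\sqrt{1-\rho_i^2}\,\eta_{it})_t$, where $\rho_i=(1+\tau^2/\sigma_i^2)^{-1/2}\ge1-1/N$. The Hermite expansion and Lemma~\ref{lem:chaos} give
\[
\|F(Z^*)-F(U)\|_2^2\le2\sum_d\{1-(1-1/N)^d\}\|F_d\|_2^2\le10\,\iota(F)^2 .
\]
With Lemma~\ref{lem:L2}, $\|F(Z^*)-F(V)\|_2\le16q\,\iota(F)$. Now apply Chebyshev's inequality and \eqref{couple}.\qed

\medskip
For the other two general theorems, fix a measurable $\phi$ with values in $[0,1]$ and put
\begin{equation}\label{Fphi}
F(W)=E\,\phi(X'X),\qquad X=W\diag(\sigma_1,\dots,\sigma_n)+\tau\eta,
\end{equation}
where the expectation is over a standard Gaussian matrix $\eta$. This function is smooth and invariant. By \eqref{couple}, $|E\phi(\tilde S)-EF(U)|\le\epsilon$. Also, $EF(V)$ is the expectation of $\phi$ under $\cW_N(\Sigma+\tau^2I_n)$. So it suffices to bound $E|F(U)-F(V)|$ uniformly in $\phi$.

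\medskip\noindent\textbf{Proof of Theorem~\ref{th:mix}.}
The reduction just given holds for each $\Sigma$, and hence after averaging over $\Pi$. Integration by parts gives $\|\nabla F\|_F\le1/\tau$. By the Gaussian Poincar\'e inequality and exchangeability of the rows, $\iota(F)^2\le\|\nabla_1F\|_2^2\le1/(N\tau^2)$. Splitting on $\{\Lambda\le K\}$,
\[
E_\Pi|F(U)-F(V)|\le P_\Pi(\Lambda>K)+K\,E_0|F(U)-F(V)|.
\]
Lemma~\ref{lem:L2} completes the proof.\qed

\subsection*{Alternatives that are not contiguous}

Assume \eqref{ball}. Then $\|\Gamma\|\le2M$. Since $B\Gamma=\Gamma-I_n$ has zero diagonal, $B_{ii}=-\sum_{j\ne i}B_{ij}\Gamma_{ij}$. Consequently
\begin{equation}\label{Bfacts}
\sum_i|B_{ii}|\le\sum_{i\ne j}|B_{ij}\Gamma_{ij}|\le M^2,\qquad0\le-\log\det\Gamma\le-\tr B\le M^2 .
\end{equation}
The log likelihood ratio of $P$ to $P_0$ grows in proportion to $T$. The next lemma shows that the one between $P$ and $Q_t$ is far smaller.

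\begin{lemma}\label{lem:LR}
Under $P$, for $0\le t\le N$ and $p\ge2$, $\|\log(dP/dQ_t)\|_p\le Cp^2mM^2$.
\end{lemma}

\begin{proof}
We have
\[
\log\frac{dP}{dQ_t}=\log\ell(v_t)+\sum_{s=N+1}^T\log\ell(v_s)-\frac X2,\qquad X=\sum_{t<s\le N}(u_s'Bu_s-v_s'Bv_s),
\]
with the first term omitted if $t=0$. By (F1) and \eqref{Bfacts}, $\|\log\ell(v_s)\|_p\le CpM^2$. It remains to bound $X$. Below, time indices range over $t+1,\dots,T^*$. Put $h_s=1$ for $s>N$, so that $\sum_sh_s\le3m$.

Write $(u_{i,t+1},\dots,u_{iN})'=\sum_sa_{is}v_{is}$. The $a_{is}$ are predictable, have norm at most one, and vanish in the coordinates after $s$. Let $\mathbf e_s$ be the unit vector for period $s$, with $\mathbf e_s=0$ for $s>N$, and put $d_{is}=a_{is}-\mathbf e_s$. For $s\le N$, coordinate $s$ of $a_{is}$ is $\cos\theta_{is}$. Hence, for all $s$,
\[
\|d_{is}\|^2\le h_s,\qquad\big|a_{is}'a_{js}-1_{\{s\le N\}}\big|\le2h_s .
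\]
Expanding the quadratic form gives $X=\sum_s(v_s'K_sv_s+2v_s'\mu_s)$, where
\[
(K_s)_{ij}=B_{ij}\big(a_{is}'a_{js}-1_{\{s\le N\}}\big),\qquad
\mu_{is}=d_{is}'\sum_jB_{ij}\sum_{r<s}a_{jr}v_{jr}
\]
are predictable. By (F1) and \eqref{Bfacts}, $\|v_s'K_sv_s\|_p\le Cph_sM^2$. These terms contribute at most $CpmM^2$.

To bound $\mu_s$, substitute $a_{jr}=\mathbf e_r+d_{jr}$. The part containing $d_{jr}$ is $d_{is}'D_{is}$, with $D_{is}=\sum_{r<s}\sum_jB_{ij}d_{jr}v_{jr}$. By Lemma~\ref{lem:ideal}, the part containing $\mathbf e_r$ is $\kappa_{is}'\chi_{is}$ for $s\le N$ and $c_{is}'\chi_{i,N+1}$ for $s>N$, where
\[
\chi_{i,t+1}=0,\qquad\chi_{i,r+1}=G_{ir}'\chi_{ir}+\gamma_{ir}(Bv_r)_i .
\]
Here $\|G_{ir}\|\le1$, $\|\gamma_{ir}\|=\|\kappa_{ir}\|\le\sqrt{h_r}$ and $\|c_{is}\|\le1$.

Stack these vectors over $i$ to form $D_s$ and $\chi_s$. At period $r$, each is updated by a predictable contraction, followed by a conditionally centered Gaussian increment. The conditional second moment of that increment is at most $h_r\|\Gamma\|\|B\|_F^2\le2h_rM^3$. By (F1) and (F2), both $\|D_s\|_p$ and $\|\chi_s\|_p$ are at most $p\sqrt{6mM^3}$. So $\|\mu_s\|_p\le2p\sqrt{6h_smM^3}$. Applying (F1) and (F2) once more,
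\[
\Big\|\sum_sv_s'\mu_s\Big\|_p^2\le2Mp^2\sum_s\|\mu_s\|_p^2\le Cp^4m^2M^4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:row}
Let $\psi$ be smooth and invariant, with $\|\nabla\psi\|_F\le A$ everywhere. Let $W$ have independent rows, where row $t$ is $N(0,I_n)$ and the others are $N(0,\Gamma)$, for a correlation matrix $\Gamma$ satisfying \eqref{ball}. For $p\ge\max(2,M)$,
\[
\|\nabla_t\psi(W)\|_p\le CA\sqrt{pM/N}.
\]
\end{lemma}

\begin{proof}
Let $\bar W$ have all rows $N(0,\Gamma)$. Its law is invariant under rotations of the rows, and $\nabla\psi(O\bar W)=O\nabla\psi(\bar W)$. So $\nabla_t\psi(\bar W)$ has the law of $\nabla\psi(\bar W)'\zeta/\|\zeta\|$, with $\zeta\sim N(0,I_N)$ independent of $\bar W$. The length and direction of $\zeta$ are independent, and $\|\zeta\|_r\ge\sqrt N$ for $r\ge2$. Hence (F1) gives $\|\nabla_t\psi(\bar W)\|_r\le A\sqrt{r/N}$.

The density of $\bar W$ relative to $W$ is $\ell$ evaluated at row $t$. With $a=1/(2M)$, H\"older's inequality gives
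\[
\|\nabla_t\psi(W)\|_p\le\|\nabla_t\psi(\bar W)\|_{p(2M+1)}\,(E\ell^{-a})^{1/\{p(1+a)\}},
\]
where the last expectation is under $N(0,I_n)$. We have $E\ell^{-a}=(\det\Gamma)^{a/2}\det(I_n+aB)^{-1/2}$. By \eqref{Bfacts} and the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, this is at most $\exp\{(a+a^2)M^2/2\}\le e^M$. Since $p\ge M$, the last factor in the display is at most $e$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:main}.}
Let $F$ be as in \eqref{Fphi}, and put $\nu=\frac14\log(1+\tau^2)\in[\tau^2/8,1]$. Split the noise in column $i$ into independent parts with variances $\tau^2\sigma_i^2$ and $\tau^2(1-\sigma_i^2)$. This shows that $F=\sP_{2\nu}\psi_0$ for an invariant $\psi_0$ with values in $[0,1]$. Let $\psi=\sP_\nu\psi_0$. It is invariant, and $\|\nabla\psi\|_F\le\nu^{-1/2}$ by (F3).

\emph{Change of measure.} Use Lemma~\ref{lem:LR} with moment order $\log\{N(N+1)\}$, Markov's inequality and a union bound. For $K=CmM^2(\log N)^2$ with $C$ large, the event
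\[
\mathcal G=\{dP/dQ_t\le e^K\text{ for all }0\le t\le N\}
\]
has $P(\mathcal G^c)\le1/N$. Put $p=K+2\log N\ge\max(2,M)$. Every event $\mathcal A$ satisfies
\begin{equation}\label{transfer}
P(\mathcal A\cap\mathcal G)\le N^{-2}e^{p}\,Q_t(\mathcal A),\qquad0\le t\le N.
\end{equation}

\emph{Single periods.} As a function of row $t$, $F$ equals $\sP_\nu\psi_t$, where $\psi_t$ is obtained from $\psi$ by applying $\sP_\nu$ to the other rows. That operation changes the covariance of those rows from $\Gamma$ to $e^{-2\nu}\Gamma+(1-e^{-2\nu})I_n$. This is a correlation matrix with eigenvalues closer to one, so it also satisfies \eqref{ball}. By (Q), Jensen's inequality and Lemma~\ref{lem:row}, the $L^p(Q_t)$ norm of $\nabla_t\psi_t(W^{(t)})$ is at most
\[
\varrho=C\sqrt{pM/(\nu N)} .
\]
Lemma~\ref{lem:step}(b), used conditionally, and Markov's inequality show that each of the bounds
\begin{equation}\label{single}
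|Y_t|\le b_t:=e\sqrt{ph_t}\,\varrho,\qquad|\cR_t|\le2e\,p^{3/2}h_t\varrho/\nu
\end{equation}
fails with $Q_t$-probability at most $e^{-p}$.

\emph{Summation.} By Lemma~\ref{lem:sign}, the variables $\bar Y_t=Y_t1_{\{|Y_t|\le b_t\}}$ are martingale differences under $Q_0$, in the filtration of $(Y_t)$. By the Azuma--Hoeffding inequality, the bound
\begin{equation}\label{azuma}
\Big|\sum_t\bar Y_t\Big|\le\Big(2p\sum_tb_t^2\Big)^{1/2}\le e\,p\sqrt{2q}\,\varrho
\end{equation}
fails with $Q_0$-probability at most $2e^{-p}$.

By \eqref{transfer}, all the bounds \eqref{single} and \eqref{azuma} hold outside an event of $P$-probability at most $5/N$. When they hold, $\bar Y_t=Y_t$ for all $t$, and \eqref{tele} gives
\[
|F(V)-F(U)|\le\frac{Cq\,p^{3/2}\varrho}{\nu}\le\frac{Cq\,p^2M^{1/2}}{\tau^3\sqrt N}.
\]
Finally, $|F(V)-F(U)|\le1$ always, $p\le CmM^2(\log T)^2$ and $N\ge T/2$. Taking expectations and then the supremum over $\phi$ proves the theorem.\qed

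\medskip\noindent\textbf{Proof of Theorem~\ref{th:dyn}.}
Here $c$ and $C$ depend on $k$ and on the bounds in Assumption~\ref{as:dyn}. That assumption bounds the smallest eigenvalue of $Ex_{it}x_{it}'$ away from zero. Choose $C_0$ so that $Ex_{it}x_{it}'\succeq2I_k$ after rescaling.

The regressors of one unit over a window form a Gaussian vector. Its covariance matrix has bounded norm, because the spectral density is bounded. By the standard tail bounds for Gaussian linear and quadratic forms, each entry of the window average in \eqref{design} differs from its mean by more than $1/k$ with probability at most $Ce^{-cw}$. Also $P(\|x_{it}\|^2>L)\le Ce^{-cL}$. Thus
\[
P(\cD^c)\le CnT(e^{-cw}+e^{-cL}),
\]
and $\epsilon\le1/(nT)$ for $C_1$ large.

We have $q=O(\log(nT)\log T)$ and $m=O(\log^4(nT)\log T)$, so Assumption~\ref{as:tune} holds for $c_1$ small. Parts (i) and (ii) follow from Theorem~\ref{th:main}, since $9/20+3/100-1/2=-1/50$.

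For (iii), contiguity gives $P_\Pi(\cD^c)\to0$. It also gives $P_\Pi(\Lambda>K_T)\to0$ whenever $K_T\to\infty$, because $P_0(\Lambda>K_T)\le1/K_T$. As $q/(\tau\sqrt N)\to0$, we may apply Theorem~\ref{th:mix} with $K_T\to\infty$ slowly.\qed

\end{document}
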